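# Cooperative Adaptive Control over Directed Networks with Bounded Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fully actuated manipulators that learn a common parameter vector, without noise, by direct adaptation and exchange of estimates. Wensing and Slotine proved convergence for bidirectional networks that either switch or have constant delays. We allow directed, unbalanced links with bounded measurable weights, together with bounded measurable delays. We assume proportional adaptation gains, scalar coupling rates, and a local damping condition: each robot's total incoming rate times its mass matrix is at most twice its damping gain. Errors then converge exponentially, uniformly on bounded sets of initial conditions, if and only if every subteam persistently receives either excitation or information from outside. One added torque term removes the damping condition without requiring knowledge of the load. For the unmodified controller, none of the three gain assumptions can be dropped. For two one-joint robots, any violation makes some persistently excited system unstable when estimates are exchanged by sample-and-hold. In particular, the factor two is exact.

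## I. Introduction

Robots that handle copies of the same object can pool what they learn about it. A real network, however, delivers their estimates late and irregularly, and often in one direction only. Each estimate also drives a feedback loop, so these imperfections affect stability as well as learning.

Wensing and Slotine [1] studied this problem for the direct adaptive controller of Slotine and Li [2]. They showed that the estimates converge when the team is collectively persistently exciting, even if no single robot is. Their Theorems 3–5 cover bidirectional networks that are fixed, switching with a dwell time, or fixed with constant delays. They left open time-varying delays and their combination with switching. Collective excitation appeared earlier in Papusha et al. [3] and in Chen et al. [4], who obtained exponential convergence on undirected time-varying graphs.

More is known about directed networks when the agents only estimate. Javed et al. [5] gave excitation conditions for the cooperative gradient algorithm on weakly connected digraphs. Matveev et al. [6] treated switching digraphs through regressor extension and mixing, Cao et al. [7] treated partial excitation on strongly connected digraphs, and Wang et al. [8] treated random graphs and delays. For a constant linear equation solved in discrete time, Liu et al. [9] found the exact graph condition: any group that cannot solve the equation alone must repeatedly hear from outside. In these problems the local update acts directly on the parameter error. In direct adaptive control, energy moves back and forth between parameter error and tracking error, and we will see that a network can amplify this exchange. Adaptive synchronization of robot motions over directed switching networks [10] addresses a different question, since it does not identify shared parameters.

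This paper resolves the question left open in [1] for bounded delays, and allows directed links.

- **Convergence (Theorem 1).** Suppose the adaptation gains are proportional, the coupling rates are scalar, and $d_iH_i\preceq 2K_{D_i}$, where $d_i$ is the total incoming rate of robot $i$. Then the law of [1] is stable for all bounded weights and delays. It converges exponentially on bounded sets exactly when a *subteam* richness condition holds. The same characterization holds for the bidirectional networks of [1] with arbitrary positive definite gains.
- **Arbitrary coupling strength (also Theorem 1).** Adding $-\frac12d_i\hat H_is_i$ to the torque removes the inequality $d_iH_i\preceq 2K_{D_i}$.
- **Necessity (Theorem 2).** For two one-joint robots without that term, the three gain assumptions describe exactly the gains that give stability for all regressors and all bounded delays. Thus the constant-delay theorem of [1] becomes false, for general gains, once delays vary.

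The subteam condition adapts the idea of [9] to time-varying regressors, and the use of a maximum over agents as a Lyapunov function comes from consensus theory [11]. To our knowledge, the damping threshold, its converse, and the resulting characterization for direct adaptive control are new.

Section II gives the model. Section III proves boundedness and Section IV characterizes convergence. Section V proves necessity of the gain assumptions. Section VI adds composite adaptation and parameter constraints, and Section VII gives a mechanical example.

## II. Preliminaries

### A. Networked Direct Adaptive Control: Setup

Robot $i\in\{1,\dots,n\}$ obeys
$$H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .$$
The terms $H_i,C_i,g_i$ are affine, with known smooth coefficients, in a common unknown vector $a\in\mathbb R^p$. The true $H_i$ is uniformly positive definite, and $\dot H_i=C_i+C_i^\top$. The desired trajectories have $q_{i,d},\dot q_{i,d},\ddot q_{i,d}$ bounded and $\ddot q_{i,d}$ uniformly continuous. Angles on which the model depends periodically need only be bounded modulo $2\pi$.

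With $-\Lambda_i$ Hurwitz, set $\tilde q_i=q_i-q_{i,d}$, $\dot q_{i,r}=\dot q_{i,d}-\Lambda_i\tilde q_i$, and $s_i=\dot q_i-\dot q_{i,r}$. Robot $i$ holds an estimate $\hat a_i$ with error $\tilde a_i=\hat a_i-a$, and applies
$$\tau_i=\hat H_i(\ddot q_{i,r}-\mu_is_i)+\hat C_i\dot q_{i,r}+\hat g_i-K_{D_i}s_i. \tag{1}$$
Hats denote evaluation at $\hat a_i$, and $\mu_i(t)\in[0,\bar\mu]$ is measurable. **The controller of [1] is the case $\mu_i=0$.** Damping proportional to the estimated inertia is a classical device [12]. The closed loop is
$$\dot{\tilde q}_i=-\Lambda_i\tilde q_i+s_i,\qquad H_i\dot s_i+(C_i+K_{D_i}+\mu_iH_i)s_i=Y_i\tilde a_i, \tag{2}$$
where $Y_i=Y_i(\ddot q_{i,r}-\mu_is_i,\dot q_{i,r},\dot q_i,q_i)$ is the coefficient of $\hat a_i$ in (1). Its value at $\tilde q_i=s_i=0$ is the *desired regressor* $Y_{i,d}(t)$, which is bounded and uniformly continuous.

The update law is that of [1], with time-varying weights and delays:
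$$\dot{\hat a}_i=-P_i\Big[Y_i^\top s_i-\sum_{j\ne i}k_{ij}(t)K_{ij}\Delta_{ij}\Big],\qquad \Delta_{ij}=\hat a_j(t-T_{ji}(t))-\hat a_i(t). \tag{3}$$
The gains $K_{D_i},P_i,K_{ij}$ are constant, symmetric and positive definite. The weights $k_{ij}(t)\in[0,\bar k]$ and delays $T_{ji}(t)\in[0,h]$ are only assumed measurable. We write
$$d_i=\sum_{j\ne i}k_{ij}\le\bar d:=n\bar k,\qquad \tilde a_{j\to i}(t)=\tilde a_j(t-T_{ji}(t)),\qquad E_i=\tfrac12s_i^\top H_is_i .$$

Initial histories are continuous. The equations are measurable in time and locally Lipschitz in the state history, uniformly in time. They therefore have unique absolutely continuous solutions, which continue for as long as they stay bounded [13]. Differential relations hold almost everywhere.

We measure the total error by
$$N(t)=\max_i\max\Big\{|\tilde q_i(t)|,\ |s_i(t)|,\ \max_{[t-h,t]}|\tilde a_i|\Big\}.$$

**Definition 1 (Convergence).** The team *converges exponentially on bounded sets* if for every $r>0$ there are $c,\lambda>0$ such that
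$$N(t)\le ce^{-\lambda(t-t_0)}N(t_0)\quad\text{whenever } t\ge t_0\ge0,\ N(t_0)\le r .$$
It *converges uniformly near zero* if, for some $r>0$, $N(t_0+t)\to0$ as $t\to\infty$, uniformly over $t_0\ge0$ and $N(t_0)\le r$.

The rate may depend on $r$, as it does in single-agent adaptive control [14].

### B. Reciprocal Networks: Lyapunov Analysis

The networks of [1] satisfy the following condition.

**Condition 1 (Reciprocal Network).** $K_{ij}=K_{ji}$ and $k_{ij}=k_{ji}$. Either all delays vanish, or all weights and delays are constant.

As in [1], consider
$$V=\sum_i\Big(E_i+\tfrac12\tilde a_i^\top P_i^{-1}\tilde a_i\Big)+\tfrac12\sum_{i\ne j}k_{ij}\int_{t-T_{ji}}^t\tilde a_j^\top K_{ij}\tilde a_j .$$
We use the identity
$$2x^\top K(y-x)=y^\top Ky-x^\top Kx-(y-x)^\top K(y-x). \tag{4}$$
Under Condition 1, the delayed quadratic terms cancel against the integrals, and the undelayed ones cancel between opposite links. Hence
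$$\dot V\le-\sum_is_i^\top K_{D_i}s_i-\tfrac12\sum_{i\ne j}k_{ij}\Delta_{ij}^\top K_{ij}\Delta_{ij}. \tag{5}$$

## III. Design and Analysis of Update Laws for Directed Networks

### A. Setup

The cancellations behind (5) fail for general directed links and varying delays. We replace reciprocity with a condition that requires no symmetry of the network.

**Condition 2 (Matched Gains with Local Damping).** For a common matrix $P$ and scalars $\gamma_i>0$, we have $P_i=\gamma_iP$ and $K_{ij}=P_i^{-1}$. Moreover,
$$d_i(t)H_i(q)\preceq 2K_{D_i}+2\mu_i(t)H_i(q)\qquad\text{for all } i,q,t. \tag{6}$$

The coupling in (3) then reduces to $\sum_jk_{ij}\Delta_{ij}$. For $\mu_i=0$, (6) reads $d_iH_i\preceq2K_{D_i}$. For $\mu_i=d_i/2$, (6) always holds, and robot $i$ only needs to know its own incoming weights.

Under Condition 2, replace $a$ by $P^{-1/2}a$ and multiply the dynamics of robot $i$ by $\gamma_i$. This replaces $Y_i$ by $\gamma_iY_iP^{1/2}$, preserves (6), and changes only the constants in our convergence and excitation statements. In proofs under Condition 2 we may therefore take $P_i=K_{ij}=I$.

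### B. Analysis

Let $V_i=E_i+\frac12|\tilde a_i|^2$. Equations (2)–(4) give
$$\dot V_i=-s_i^\top K_{D_i}s_i-2\mu_iE_i+\tfrac12\sum_jk_{ij}\big(|\tilde a_{j\to i}|^2-|\tilde a_i|^2-|\Delta_{ij}|^2\big).$$
The coupling compares parameter errors only and does not see the energy $E_i$. Substituting $\frac12|\tilde a_i|^2=V_i-E_i$ shows what this costs:
$$\dot V_i=-D_i+\sum_jk_{ij}\Big(\tfrac12|\tilde a_{j\to i}|^2-V_i-\tfrac12|\Delta_{ij}|^2\Big), \tag{7}$$
where
$$D_i=s_i^\top K_{D_i}s_i+(2\mu_i-d_i)E_i .$$
Inequality (6) says precisely that $D_i\ge0$. Define
$$U(t)=\max_i\max\Big\{V_i(t),\ \max_{[t-h,t]}\tfrac12|\tilde a_i|^2\Big\}.$$

**Lemma 1 (Boundedness).** *Under Condition 2, $U$ is nonincreasing. Under either condition, solutions exist for all future time, and for every $r$ there is $c_r$ such that $N(t_0)\le r$ implies $N(t)\le c_rN(t_0)$ for $t\ge t_0$.*

*Proof.* Fix $t_0<t_1$ in the interval of existence. Let $M$ be the maximum of $U(t_0)$ and of all $V_i$ on $[t_0,t_1]$. Then $\frac12|\tilde a_{j\to i}|^2\le M$ on that interval, so (7) gives $\dot V_i\le\bar d(M-V_i)$. Thus
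$$M-V_i(t)\ge e^{-\bar d(t_1-t_0)}\big(M-U(t_0)\big).$$
If $M>U(t_0)$, no $V_i$ attains $M$, a contradiction. Hence $U(t_1)\le M=U(t_0)$.

When $N(t_0)\le r$, both $U(t_0)$ and $V(t_0)$ are at most a constant times $N(t_0)^2$. Monotonicity of the appropriate one bounds $s_i$ and $\tilde a_i$ by a constant times $N(t_0)$. The stable filter in (2) does the same for $\tilde q_i$. ∎

## IV. Subteam Sufficient Richness with Time-Varying Delays

### A. Setup

**Definition 2 (Subteam Persistency of Excitation).** Matrix signals $X_1,\dots,X_n$ are *subteam persistently exciting* over the network if there are $T,\alpha>0$ such that, for every $t$ and every nonempty $S\subseteq\{1,\dots,n\}$,
$$\frac1T\int_t^{t+T}\Big[\sum_{i\in S}X_i^\top X_i+\sum_{i\in S,\,j\notin S}k_{ij}\,I\Big]\succeq\alpha I. \tag{8}$$

The delays do not appear in (8). For the whole team, (8) is the collective persistency of excitation of [1]. For the other sets $S$, it follows from *uniform joint strong connectivity*, meaning that for some $T,\alpha>0$,
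$$\frac1T\int_t^{t+T}\sum_{i\in S,\,j\notin S}k_{ij}\ge\alpha\quad\text{for all $t$ and all nonempty proper } S. \tag{9}$$
However, (8) does not require (9). A subteam may be isolated for as long as its own motions are rich.

### B. Analysis

We will show that $U$ or $V$ loses a fixed fraction of its value over each window of a certain length. Window arguments are classical for a single adaptive system [15], [16]. Here we must also follow information backward through the delayed links.

Assume Condition 1 or 2, and consider a solution with initial error at most $r$. Suppose that (8) holds for $X_i=Y_{i,d}$, or that it holds for $X_i=Y_i$ along this solution. Let $t_0$ be any time on the solution. Put $R^2=2V(t_0)$ under Condition 1 and $R^2=2U(t_0)$ under Condition 2. If $R=0$, the functional stays zero, so assume $R>0$.

By the *data* we mean the models, the desired trajectories, the constant gains, and $\bar k,\bar\mu,h$. By Lemma 1 and smoothness, there is $b\ge2$, depending only on $r$ and the data, such that for $t\ge t_0$
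$$\begin{gathered}R,\ |\tilde q_i|,\ \|H_i\|,\ \|C_i\|,\ \|Y_i\|,\ \|Y_{i,d}\|\le b,\qquad |s_i|,\ |\tilde a_i|\le bR,\\ \|Y_i-Y_{i,d}\|\le b(|\tilde q_i|+|s_i|).\end{gathered} \tag{10}$$
Under Condition 1, we also take $b$ so large that
$$V(t)\le\sum_iE_i(t)+\frac{b^2}{9}\max_i\max_{[t-h,t]}|\tilde a_i|^2. \tag{11}$$

Choose $\eta>0$ with $n(4b\eta)^2\le\alpha/2$. Then choose $\delta\in(0,1]$ and $T_0\ge1$ such that, for all $i$,
$$b\|Y_{i,d}(t)-Y_{i,d}(t')\|\le\eta\ \text{ if }|t-t'|\le\delta,\qquad b^3\|e^{-\Lambda_it}\|\le\eta\ \text{ if }t\ge T_0-1. \tag{12}$$
Finally, set $L=T_0+n(T+h)$.

With these constants fixed, let $\varepsilon>0$ be a small parameter. The symbol $o(1)$ denotes a function of $\varepsilon$ that tends to zero with $\varepsilon$. It may depend on the data, on $r,T,\alpha$, and on earlier such functions. It does not otherwise depend on the solution, on $t_0$, or on $k_{ij},T_{ji},\mu_i$. Only finitely many such functions occur.

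For $t_1\in[t_0+T_0,t_0+L]$, call robot $i$ *quiet up to $t_1$* if
$$\int_{t_0}^{t_1}\Big(|s_i|^2+\sum_jk_{ij}|\Delta_{ij}|^2\Big)\le o(1)R^2. \tag{13}$$

**Lemma 2 (Quiet Robots).** *If robot $i$ is quiet up to $t_1$, then*
$$|s_i(t)|+|\tilde a_i(t)-\tilde a_i(t_0)|\le o(1)R\quad\text{on }[t_0,t_1], \tag{14}$$
$$|Y_{i,d}\tilde a_i|,\ |Y_i\tilde a_i|\le(3\eta+o(1))R\quad\text{on }[t_0+T_0,t_1]. \tag{15}$$

*Proof.* By (3), (13) and Cauchy–Schwarz, $\int_{t_0}^{t_1}|\dot{\tilde a}_i|\le o(1)R$. Write the bound in (13) as $\theta^3R^2$, where we may assume $0<\theta\le1$. Each subinterval of length $\theta$ contains a point with $|s_i|\le\theta R$. By (2) and (10), $|\dot s_i|$ is at most a constant times $R$. This proves (14).

Next, (2) gives
$$\frac{d}{dt}(H_is_i)=(C_i^\top-K_{D_i}-\mu_iH_i)s_i+Y_i\tilde a_i .$$
For $t\in[t_0+T_0,t_1]$, integrating and using (14) yields
$$\Big|\frac1\delta\int_{t-\delta}^tY_i\tilde a_i\Big|\le o(1)R. \tag{16}$$

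On $[t_0+T_0-1,t_1]$, variation of constants in (2), with (12) and (14), gives $|\tilde q_i|\le\eta/b^2+o(1)$. Hence $\|Y_i-Y_{i,d}\|\le\eta/b+o(1)$ there. For $t'\in[t-\delta,t]$, write
$$\begin{aligned}Y_{i,d}(t)\tilde a_i(t)-Y_i(t')\tilde a_i(t')={}&[Y_{i,d}(t)-Y_{i,d}(t')]\tilde a_i(t)+[Y_{i,d}(t')-Y_i(t')]\tilde a_i(t)\\&+Y_i(t')[\tilde a_i(t)-\tilde a_i(t')].\end{aligned}$$
The right side has norm at most $(2\eta+o(1))R$. Averaging over $t'$ and using (16) gives $|Y_{i,d}\tilde a_i|\le(2\eta+o(1))R$. The bound on $Y_i-Y_{i,d}$ then gives (15). ∎

**Lemma 3 (Incoming Links of Quiet Subteams).** *Let $t_1\in[t_0+T_0+T,t_0+L]$ and $|v|\ge R/b$. Suppose each robot in a nonempty set $S$ is quiet up to $t_1$ and satisfies $|\tilde a_i(t_0)-v|\le o(1)R$. Then, for small $\varepsilon$, there are $i\in S$ and $j\notin S$ with*
$$\int_{t_1-T}^{t_1}k_{ij}\ge\frac{\alpha T}{2n^2}. \tag{17}$$
*In particular, $S$ is not the whole team.*

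*Proof.* By Lemma 2, for $i\in S$ and small $\varepsilon$,
$$|X_iv|\le(3\eta+o(1))R\le4b\eta|v|\quad\text{on }[t_1-T,t_1].$$
Evaluate (8) on $v/|v|$. The regressors contribute at most $\alpha/2$, so the links contribute at least $\alpha/2$. There are at most $n^2$ links. ∎

Under Condition 2, we track how far each robot lies below the initial maximum. For $t\ge t_0$, let
$$w_i=\tfrac12R^2-V_i,\qquad w_{ij}=\tfrac12R^2-\tfrac12|\tilde a_{j\to i}|^2 .$$
Both are nonnegative by Lemma 1. Also, $w_{ij}(t)\ge w_j(t-T_{ji}(t))$ whenever $t-T_{ji}(t)\ge t_0$. Equation (7) becomes
$$\dot w_i=-d_iw_i+F_i,\qquad F_i=D_i+\sum_jk_{ij}\big(w_{ij}+\tfrac12|\Delta_{ij}|^2\big)\ge0. \tag{18}$$

**Lemma 4 (Robots Near the Maximum).** *Assume Condition 2, and let $w_i(t_1)\le o(1)R^2$ for some $t_1\in[t_0+T_0,t_0+L]$. Then robot $i$ is quiet up to $t_1$, and*
$$\max_{[t_0,t_1]}w_i+\int_{t_0}^{t_1}F_i\le o(1)R^2. \tag{19}$$

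*Proof.* Integrating (18) gives $w_i(t)+\int_t^{t_1}F_i\le e^{\bar dL}w_i(t_1)$ for $t\in[t_0,t_1]$. This proves (19) and bounds the coupling term in (13).

Equality is allowed in (6), so $D_i$ alone need not control $s_i$. However, $|\tilde a_i|$ and $|\tilde a_{j\to i}|$ are at most $R$. Thus, for every $j$,
$$E_i\le\tfrac12R^2-\tfrac12|\tilde a_i|^2\le w_{ij}+R|\Delta_{ij}|.$$
Multiplying by $k_{ij}$, summing, and applying Cauchy–Schwarz gives
$$s_i^\top K_{D_i}s_i\le D_i+d_iE_i\le F_i+R\sqrt{2\bar dF_i}.$$
By (19), the integral of the right side is at most $o(1)R^2$. ∎

### C. Parameter Convergence

We can now state the main result.

**Theorem 1 (Exact Convergence Criterion for Multi-Robot Direct Adaptive Control).** *Consider (2) and (3) under the assumptions of Section II-A and either Condition 1 or Condition 2. The following are equivalent.*

*(a) The desired regressors $Y_{i,d}$ are subteam persistently exciting.*

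*(b) The team converges exponentially on bounded sets.*

*(c) The team converges uniformly near zero.*

*The constants in (b) depend on $k_{ij},T_{ji},\mu_i$ only through $\bar k,h,\bar\mu,T,\alpha$. In addition, any solution along which the actual regressors $Y_i$ are subteam persistently exciting has $N(t)\to0$ exponentially.*

*Proof.* We prove (a)⇒(b) and the last assertion together, in the setting of Section IV-B.

*Contraction under Condition 2.* Suppose $w_{i_1}(t_0+L)\le\varepsilon R^2$ for some robot $i_1$, and put $v=\tilde a_{i_1}(t_0)$. Lemmas 4 and 2 give
$$\tfrac12|v|^2=\tfrac12R^2-w_{i_1}(t_0)-E_{i_1}(t_0)\ge\big(\tfrac12-o(1)\big)R^2,$$
so $|v|\ge R/b$ for small $\varepsilon$.

Let $t_m=t_0+L-(m-1)(T+h)$ for $m=1,\dots,n$. Each $t_m$ is at least $t_0+T_0+T+h$. We construct sets $S_m$ of $m$ robots such that
$$w_i(t_m)\le o(1)R^2,\qquad|\tilde a_i(t_0)-v|\le o(1)R\qquad(i\in S_m). \tag{20}$$

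Start with $S_1=\{i_1\}$. Given $S_m$ with $m<n$, its members are quiet up to $t_m$ by Lemma 4. Lemma 3 gives $i\in S_m$ and $j\notin S_m$ satisfying (17) on $[t_m-T,t_m]$. Comparing (17) with the bound (19) on $\int F_i$, we find a time $t$ in that interval with
$$w_{ij}(t)+\tfrac12|\Delta_{ij}(t)|^2\le o(1)R^2 .$$

The sending time $t'=t-T_{ji}(t)$ lies in $[t_{m+1},t_m]$, and $w_j(t')\le o(1)R^2$. By Lemma 4, robot $j$ is quiet up to $t'$ and $w_j(t_{m+1})\le o(1)R^2$. Applying (14) to both robots gives
$$|\tilde a_j(t_0)-v|\le|\tilde a_j(t_0)-\tilde a_j(t')|+|\Delta_{ij}(t)|+|\tilde a_i(t)-v|\le o(1)R .$$
The old members satisfy (20) at $t_{m+1}$ by (19). So we may take $S_{m+1}=S_m\cup\{j\}$.

The set $S_n$ is the whole team, and by Lemma 4 it is quiet up to $t_n$. For small $\varepsilon$ this contradicts Lemma 3. Hence there is $\varepsilon_*\in(0,\frac14)$, depending only on the data and $r,T,\alpha$, such that $w_i(t_0+L)>\varepsilon_*R^2$ for all $i$. Since $\dot w_i\ge-\bar dw_i$,
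$$U(t_0+L+h)\le\big(1-2\varepsilon_*e^{-\bar dh}\big)U(t_0). \tag{21}$$

*Contraction under Condition 1.* Suppose $V(t_0)-V(t_0+L)\le\varepsilon R^2$ with $\varepsilon\le\frac14$. By (5), every robot is quiet up to $t_0+L$. Let $v=\tilde a_{i_1}(t_0)$ have the largest norm among the $\tilde a_i(t_0)$. By (11) and (14),
$$\tfrac14R^2\le V(t_0+L)\le o(1)R^2+\tfrac{b^2}{9}\big(|v|+o(1)R\big)^2,$$
so $|v|\ge R/b$ for small $\varepsilon$.

Start with $S=\{i_1\}$ and apply Lemma 3 with $t_1=t_0+L$. By (13) and (17), the resulting link has $|\Delta_{ij}(t)|\le o(1)R$ at some $t\in[t_1-T,t_1]$. Its sending time is at least $t_0$, so (14) gives $|\tilde a_j(t_0)-v|\le o(1)R$. Add $j$ to $S$ and repeat. We reach the whole team, again contradicting Lemma 3. Thus, for some $\varepsilon_*$ with the same dependence as before,
$$V(t_0+L)\le(1-2\varepsilon_*)V(t_0). \tag{22}$$

*Exponential decay.* Inequalities (21) and (22) hold at every $t_0$ on the solution. The relevant functional is initially at most a constant times $N^2$. Iterating gives the required bound on $s_i$ and $\tilde a_i$, and the stable filter in (2) gives it for $\tilde q_i$.

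*Necessity.* Clearly (b) implies (c). Suppose (c) holds with radius $r$, and choose a new $L>0$ such that $N(t_0)\le r$ implies $N(t_0+L)\le r/4$. If (a) fails, then for each $\beta>0$ there are $t_0$, a nonempty set $S$, and a unit vector $v$ with
$$\int_{t_0}^{t_0+L}\Big[\sum_{i\in S}|Y_{i,d}v|^2+\sum_{i\in S,\,j\notin S}k_{ij}\Big]\le\beta .$$

Start every robot with $\tilde q_i=s_i=0$ and constant history $\tilde a_i=rv$. By Lemma 1, this solution is bounded independently of $\beta$. Let
$$e(t)=\max_{i\in S}\max_{[t_0,t]}\big(|\tilde q_i|+|s_i|+|\tilde a_i-rv|\big).$$
For $i,j\in S$ we have $|\Delta_{ij}|\le2e$, and the other differences are bounded. Also,
$$Y_i\tilde a_i=Y_i(\tilde a_i-rv)+r(Y_i-Y_{i,d})v+rY_{i,d}v .$$
Integrating (2) and (3) therefore gives, on $[t_0,t_0+L]$,
$$e(t)\le c\int_{t_0}^te+c\big(\sqrt\beta+\beta\big),$$
with $c$ independent of $\beta$. For small $\beta$, Gronwall's inequality yields $e(t_0+L)\le r/2$. Then $N(t_0+L)\ge r/2$, a contradiction. ∎

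**Remark 1.** The networks in Theorems 3–5 of [1] satisfy Condition 1 and (9). Under our standing assumptions, Theorem 1 therefore contains those results, makes the convergence exponential, and removes the dwell time. Condition 2 adds directed, unbalanced and switching links with varying delays. For $n=1$, we recover the known equivalence between excitation of the desired regressor and uniform convergence [16].

On a connected network, tracking requires no excitation.

**Corollary 1 (Tracking and Consensus Without Excitation).** *Assume Condition 1 or 2, together with (9). Then every solution has $\tilde q_i\to0$, $s_i\to0$, and $\hat a_i-\hat a_j\to0$.*

*Proof.* The claim is immediate if the relevant functional, $U$ or $V$, tends to zero. Otherwise its relative decrease over a window of length $L+h$ tends to zero. Thus, for each $\varepsilon$, the supposition that opens the corresponding contraction argument holds for all large $t_0$.

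That argument used excitation only through Lemma 3. Property (9) supplies (17) for every proper subteam, so the construction still reaches the whole team. Hence $|s_i(t_0)|+|\tilde a_i(t_0)-v|\le o(1)R$ for all $i$ and all large $t_0$. Since $R\le b$ and $\varepsilon$ is arbitrary, $s_i\to0$ and $\hat a_i-\hat a_j\to0$. Then (2) gives $\tilde q_i\to0$. ∎

## V. Necessity of the Gain Conditions

### A. Setup

We now show that Condition 2 cannot be relaxed in general. Consider two one-joint systems
$$H_i\ddot q_i+\varphi_i(q_i)^\top a=\tau_i,\qquad i=1,2, \tag{23}$$
with known constant inertias and smooth $2\pi$-periodic $\varphi_i:\mathbb R\to\mathbb R^p$. Take $\mu_i=0$ and $k_{12}=k_{21}=1$, and let $j$ denote the robot other than $i$. Up to moving a scalar factor from $K_{ij}$ into $k_{ij}$, Condition 2 states that
$$P_1\text{ and }P_2\text{ are proportional},\qquad P_iK_{ij}=d_iI,\qquad d_iH_i\le2K_{D_i}\quad(i=1,2) \tag{24}$$
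for some scalars $d_i$. Sample-and-hold communication with period $h$ corresponds to
$$T_{12}(t)=T_{21}(t)=t-h\lfloor t/h\rfloor. \tag{25}$$

### B. Analysis

For $z=(s,x)\in\mathbb R\times\mathbb R^p$, put
$$|x|_i^2=x^\top P_i^{-1}x,\qquad\|z\|_i^2=H_is^2+|x|_i^2 .$$
While robot $i$ holds a sample $y$ of $\tilde a_j$, its energy $\frac12\|z\|_i^2$ at $z=(s_i,\tilde a_i)$ changes at the rate
$$G_i(z,y)=-K_{D_i}s^2+x^\top K_{ij}(y-x).$$
We will also use the coordinates $\sigma=\sqrt{H_i}\,s$ and $\xi=P_i^{-1/2}x$, in which $\|\cdot\|_i$ is Euclidean. Let $\kappa_i=K_{D_i}/H_i$.

**Lemma 5 (Mutual Energy Gain).** *If (24) fails, there are $r_1,r_2>0$ and vectors $z_i^+,y_i$ such that $\|z_i^+\|_i=|y_i|_i=r_i$ and $G_i(z_i^+,y_j)>0$ for both robots.*

*Proof.* Let $\Gamma_i$ be the set of ratios $\|z\|_i/|y|_j$ over pairs with $G_i(z,y)>0$. Positivity forces $x^\top K_{ij}y>0$. It therefore survives multiplying $y$ by any factor above one, or by a factor slightly below one. It also holds for $s=0$ and $y=\lambda x\ne0$ with $\lambda>1$. Thus
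$$\Gamma_i=(0,\ell_i),\qquad \infty\ge\ell_i\ge\beta_i:=\max_{x\ne0}\frac{|x|_i}{|x|_j}.$$
Since $G_i$ is homogeneous, it suffices to prove $\ell_1\ell_2>1$ and then choose $r_1/r_2\in(1/\ell_2,\ell_1)$.

If $P_1$ and $P_2$ are not proportional, then $\beta_1\beta_2>1$ and we are done. Otherwise $|\cdot|_i=\beta_i|\cdot|_j$ and $\beta_1\beta_2=1$. It is then enough to find, for one $i$, a pair with $\|z\|_i=|y|_i=1$ and $G_i>0$, since this gives $\ell_i>\beta_i$.

With $M=P_i^{1/2}K_{ij}P_i^{1/2}$ and $\zeta=P_i^{-1/2}y$, we have
$$G_i=-\kappa_i\sigma^2+\xi^\top M(\zeta-\xi).$$
If $P_iK_{ij}$ is not scalar, neither is $M$. Take $\sigma=0$, a unit vector $\xi$ that is not an eigenvector of $M$, and $\zeta=M\xi/|M\xi|$. Then $G_i=|M\xi|-\xi^\top M\xi>0$.

In the remaining case, $M=d_iI$ with $d_i>2\kappa_i$ for some $i$. Take a unit vector $\zeta$, with $\sigma=\sin\theta$ and $\xi=\zeta\cos\theta$. Then
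$$G_i=(1-\cos\theta)\big(d_i\cos\theta-\kappa_i(1+\cos\theta)\big),$$
which is positive for small $\theta>0$. ∎

**Theorem 2 (Exact Gain Condition for Robustness to Time-Varying Delays).** *Fix positive scalars $H_i,K_{D_i},\Lambda_i$ and symmetric positive definite $P_i,K_{ij}$ in the setting of Section V-A.*

*(a) If (24) holds, the zero error solution is uniformly stable for all $\varphi_i$, all admissible desired trajectories, and all bounded measurable delays.*

*(b) If (24) fails, then for every sufficiently small $h>0$ there are $\varphi_1,\varphi_2$ such that, with $q_{i,d}=2\pi t/h$ and the delays (25), the zero error solution is unstable. Each $Y_{i,d}$ can be taken persistently exciting on its own.*

*Proof.* Part (a) is Lemma 1. For (b), linearize (2) and (3) at zero. This replaces $Y_i$ by $Y_{i,d}$, and $\tilde q_i$ drops out of the equations for $(s_i,\tilde a_i)$. In the coordinates $(\sigma,\xi)$, the regressor contributes the skew-symmetric matrix
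$$J(u_i)=\begin{bmatrix}0&u_i^\top\\-u_i&0\end{bmatrix},\qquad u_i=H_i^{-1/2}P_i^{1/2}Y_{i,d}^\top .$$
Any smooth $h$-periodic $u_i$ is realized by $\varphi_i(2\pi t/h)=H_i^{1/2}P_i^{-1/2}u_i(t)$.

*Equal growth for both robots.* Take the vectors of Lemma 5. Let $\Phi_i(z)$ be the state reached from $z$ after time $h$, with $u_i=0$ and held sample $y_j$. For small $h$,
$$\rho:=\min_i\|\Phi_i(z_i^+)\|_i/r_i>1 .$$
At the point $z_i^-=(r_i/\sqrt{H_i},0)$ we have $G_i<0$, so $\|\Phi_i(z_i^-)\|_i<r_i$ for small $h$. The sphere $\|z\|_i=r_i$ is connected. It therefore contains a point $z_i^*$ with $\|\Phi_i(z_i^*)\|_i=\rho r_i$.

*An ideal period.* As $u$ varies, the points
$$e^{J(u)}(1,0)=\big(\cos|u|,\ -\tfrac{u}{|u|}\sin|u|\big)$$
cover the unit sphere. Since $e^{J(-u)}$ inverts $e^{J(u)}$, two such rotations carry any point to any other point of the same norm.

Consider the following operations on both robots:

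1. Sample and exchange the estimates.
2. Apply two fixed rotations that carry $(0,y_i)$ to $z_i^*$.
3. Flow for time $h$ with $u_i=0$, using the held samples.
4. Apply two fixed rotations that carry $\Phi_i(z_i^*)$ to $\rho(0,y_i)$.

Together these define a linear map of the joint state. It has the eigenvector $((0,y_1),(0,y_2))$ with eigenvalue $\rho>1$.

*Smooth realization.* Replace each rotation $e^{J(u)}$ by a pulse $u\psi(t)$, where $\psi$ is a smooth bump of unit integral and width $\nu$. Place two successive pulses at the start of the period and two at its end.

During a pulse, the flow generated by $J(u\psi)$ is orthogonal and ends at $e^{J(u)}$. All other coefficients are bounded independently of $\nu$. Variation of constants shows that the period map differs from the ideal map by $O(\nu)$. Its spectral radius therefore exceeds one for small $\nu$.

Now add to $u_i$, in the middle of the period, a small smooth function whose values span $\mathbb R^p$. This makes $Y_{i,d}$ persistently exciting and keeps the spectral radius above one.

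*The nonlinear system.* Its state at a sampling time determines its future. Its period map is smooth and fixes zero. The Jacobian is block triangular and contains the map just constructed as a diagonal block. A fixed point of a smooth map is unstable when its Jacobian has an eigenvalue outside the unit circle. ∎

**Remark 2.** If $K_{12}=K_{21}$, the systems in part (b) converge exponentially for all *constant* delays, by Theorem 1 under Condition 1. The instability is caused by the variation of the delay. Theorem 2 is a worst-case statement: the destabilizing trajectories depend on $h$, and a particular system may converge even though (24) fails.

## VI. Extensions via Composite Adaptation and Convex Constraints

Composite adaptation [17] uses an additional measured error $e_i=W_i\tilde a_i$. It is also useful to confine the estimates to a closed convex set $\mathcal A$ containing $a$, such as a set of physically consistent inertial parameters [18]. Let $f_i$ be the right side of (3), and consider
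$$\dot{\hat a}_i=\Pi_{\hat a_i}\big(f_i-P_iW_i^\top e_i\big), \tag{26}$$
where $\Pi_{\hat a_i}$ projects, in the metric $P^{-1}$, onto the tangent cone of $\mathcal A$ at $\hat a_i$. We allow $W_i=0$ and $\mathcal A=\mathbb R^p$.

**Theorem 3 (Parameter Convergence of Constrained Composite Adaptation).** *Assume Condition 2. Consider a locally absolutely continuous solution of (2) and (26), defined for all future time, with $\hat a_i\in\mathcal A$ and $W_i$ bounded and measurable. Then $N$ is bounded. If the stacked regressors $X_i=[Y_i^\top,W_i^\top]^\top$ are subteam persistently exciting, then $N(t)\to0$ exponentially. The same holds with $Y_{i,d}$ in place of $Y_i$.*

*Proof.* Work in the normalized coordinates. The projection does not increase the norm of its argument, and it subtracts a vector $\nu_i$ in the normal cone. Since $a\in\mathcal A$, we have $\tilde a_i^\top\nu_i\ge0$. Thus (7) holds with $D_i$ replaced by the larger quantity
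$$D_i+|W_i\tilde a_i|^2+\tilde a_i^\top\nu_i .$$
The bounds of Lemmas 1 and 4 are unchanged. In addition, (19) gives $\int_{t_0}^{t_1}|W_i\tilde a_i|^2\le o(1)R^2$, which we add to the definition of quiet.

With constants now depending on the bound for $W_i$, we again have $\int_{t_0}^{t_1}|\dot{\tilde a}_i|\le o(1)R$, and Lemma 2 follows. In Lemma 3, the new terms satisfy $\int_{t_1-T}^{t_1}|W_iv|^2\le o(1)R^2$. The regressors therefore contribute at most $n(3b\eta)^2+o(1)\le\alpha/2$. The proof of (21) then applies unchanged. ∎

## VII. A Mechanical Example

The factor two is already exact for a point-mass load. Two identical carriages move an unknown mass $a$ along inclined rails:
$$(m_0+a)(\ddot q_i+g_0)=\tau_i ,$$
where $g_0$ is the component of gravity along the rail. Use identical references, $P_i=P$, $K_{ij}=1/P$, and $k_{12}=k_{21}=d$. Put
$$H=m_0+a,\qquad\kappa=K_D/H,\qquad\omega=g_0\sqrt{P/H}.$$
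For a smooth periodic reference and $g_0>0$, the regressor $Y_d=\ddot q_d+g_0$ is persistently exciting. If $\mu_i=0$ and $d\le2\kappa$, Theorem 1 gives exponential convergence for all bounded delays.

Now let $\mu_i=0$ and $d>2\kappa$, and use the delays (25). Choose a small $\theta>0$ with $d(1+\cos\theta)>4\kappa$, and choose the slope so that $\omega=\frac d2\sin\theta$. Let $\sqrt{P/H}\,\ddot q_d$ consist of a narrow smooth pulse of area $\theta$ at the start of each period and one of area $-\theta$ at its end. This acceleration has zero mean, so $q_d$ can be taken periodic.

Restrict the linearization to the invariant subspace on which both robots have equal states, and let the pulse width tend to zero. If $(\sigma,\xi)$ is the state just after the first pulse, the held sample, in the same coordinates, is $\sigma\sin\theta+\xi\cos\theta$. The rotation that closes one period cancels the one that opens the next. The period map is therefore $I+hB+O(h^2)$, where
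$$B=\begin{bmatrix}-\kappa&\omega\\ d\sin\theta-\omega&-d(1-\cos\theta)\end{bmatrix},\qquad\det B=d(1-\cos\theta)\Big(\kappa-\frac d4(1+\cos\theta)\Big)<0 .$$
Thus $B$ has a simple positive eigenvalue, and the period map has an eigenvalue above one for small $h$. As in Theorem 2, the nonlinear system is unstable for sufficiently narrow pulses.

With the same references, gains and sampling, the choice $\mu_i=d/2$ satisfies (6). Theorem 1 then restores exponential convergence.

## VIII. Conclusion

With matched gains and local damping, cooperative direct adaptive control tolerates directed switching links and bounded time-varying delays. Subteam persistency of excitation is then necessary and sufficient for exponential convergence on bounded sets. For the original controller, the gain conditions are exact in the worst-case sense of Theorem 2, and one extra torque term removes the limit on coupling strength.

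Our rate constants are not optimized. Unbounded delays, measurement noise, and parameters that each robot adapts privately are not covered.
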